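# Learning Compositional Functions with Transformers from a Near-Optimal Number of Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer can carry out a $k$-step composition in $O(\log k)$ layers, and easy-to-hard data allows gradient descent to find such a solution. How much data this takes has remained open. For the $k$-fold composition task on $N$ elements, Wang et al. (2025) proved that $\tilde O(k^4N^6)$ samples suffice when $k$ is a power of two, the value matrices are set by hand, and the width is $\tilde\Theta(kN)$. We reduce the sample complexity to $\tilde O(kN)$, for every $k\ge2$ and every target, under both curriculum and mixture training. For $N\ge3$ this is optimal up to logarithmic factors among all learners and curricula. We then show that $\tilde O(kN)$ samples still suffice when the value matrices are learned, layer by layer, from a small positive i.i.d. initialization. Finally, we show that with a trainable embedding, a transformer of width $O(\log k\,\log kN)$ learns the task from $\tilde O(k^2N^2)$ samples.

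## 1 Introduction

Multi-step reasoning requires a language model to chain facts from its prompt with facts stored in its weights. Attention is well suited to this, since each layer can double the length of the chain [10, 14]. Whether training finds this computation, and from how much data, is a separate question.

We build on Wang et al. [17], who formalized the question as the *$k$-fold composition* task. The task is to evaluate an alternating product of $k$ input permutations and $k$ hidden permutations of $[N]$. They proved that statistical query learners need $N^{\Omega(k)}$ resources when given only $k$-fold examples. They also proved that a transformer of depth $\log_2k+1$ learns the task from $\tilde O(k^4N^6)$ examples of lengths $1,2,4,\dots,k$.

The target is described by only $O(kN\log N)$ bits, so this guarantee leaves a large polynomial gap. It also has three restrictions that its authors single out for future work: $k$ is a power of two, the value matrices are fixed at the solution, and the width is at least $kN$.

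**Our contributions.** We close the gap and remove each of the three restrictions.

1. **Construction for every $k$.** In Section 3 we handle every $k$ at depth $\lceil\log_2k\rceil+1$ and width $\tilde O(kN)$. Width $\Theta(k^2N)$ was suggested for this case in [17].
2. **Lower bound.** In Section 4 we record that $\Omega(kN)$ labels are necessary under any curriculum.
3. **Gradient-based learning at the optimal rate.** Theorem 3 shows that both algorithms of [17] succeed with $\tilde O(kN^3)$ samples. After one fixed random reordering of the input tokens, $\tilde O(kN)$ samples suffice for every target.
4. **Learning the value matrices.** Theorem 4 attains $\tilde O(kN)$ with both attention matrices of every layer trained. The initialization does not indicate which part of the residual stream to copy.
5. **Learning at small width.** Theorem 5 reduces the width to $O(\log k\log kN)$ by training the embedding.

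| | Samples | Width | $k$ | Value matrices | Training |
|---|---|---|---|---|---|
| [17] | $\tilde O(k^4N^6)$ | $\tilde O(kN)$ | power of 2 | fixed | all layers, cross-entropy |
| Theorem 3 | $\tilde O(kN)$ | $\tilde O(kN)$ | any | fixed | all layers, cross-entropy |
| Theorem 4 | $\tilde O(kN)$ | $\tilde O(kN)$ | any | learned | layerwise, square loss |
| Theorem 5 | $\tilde O(k^2N^2)$ | $\tilde O(1)$ | any | fixed | layerwise, square loss |

### 1.1 Related Work: Transformer Theory

**Expressivity of transformers.** Our construction is a variant of the doubling constructions in [10, 14, 17]. As in [12, 17], each layer writes to its own part of the residual stream.

**Optimization guarantees for transformers.** Bietti et al. [2] explained how single gradient steps create associative memories. Joint training of attention and value weights has been analyzed for one-layer models [3, 18, 20]. For deeper models, Huang et al. [7] learn parity with a curriculum of logarithmic length. Yang et al. [19] study looped linear attention under population gradient flow from a symmetric positive initialization. Ma and Sojoudi [11] analyze graph search with fixed value matrices. To our knowledge, [17] remains the best guarantee for the present task.

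The proof of Theorem 4 uses the known principle that gradient descent from a small initialization acts as a spectral method [15], here a noisy power iteration [5].

### 1.2 Related Work: Compositional Tasks

The task is an interleaved group product [4]. Our reordering of tokens is a simple case of the random self-reduction for such products, familiar from Kilian [9]. Covering an interval by two overlapping halves is standard in range queries [1]. Rajaraman et al. [13] give curricula for semiautomata whose cost is subpolynomial in the sequence length. Their transition rule is shared across steps, whereas here every step has its own hidden permutation.

## 2 Preliminaries

**Notation.** Throughout, $k,N\ge2$ and $\epsilon,\delta\in(0,1/4]$. We put $T=kN$, $n=N-1$ and $\Lambda=\log(T/\delta)$. The letter $C$ denotes large absolute constants, $c_0$ denotes a small one, and $\tilde O$ hides powers of $\Lambda$. Unmarked norms are Euclidean or operator norms, and $\mathcal S$ is the softmax. A list of scores has *margin* $\mu$ at $u$ if the score of $u$ exceeds every other score by at least $\mu$.

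### 2.1 The $k$-fold Composition Task

Let $\pi\in(S_N)^k$ be hidden and let $\sigma\in(S_N)^k$ be the input, with indices in $\mathbb Z_k$. Define

$$\mathrm{hop}_i^r=\sigma_{i+r-1}\pi_{i+r-1}\cdots\sigma_i\pi_i,\qquad \mathrm{hop}_i^0=\mathrm{id}.$$

The target is $f_\pi(\sigma,i,j)=\mathrm{hop}_i^k(j)$. This is the cyclic task of [17], whose basic task is the case $i=1$.

Positions are the elements of $\Omega=\mathbb Z_k\times[N]$, and $\{i\}\times[N]$ is *block* $i$. The map $h(i,j)=(i+1,\sigma_i\pi_i(j))$ is a bijection of $\Omega$, with $h^r(i,j)=(i+r,\mathrm{hop}_i^r(j))$. An *$r$-hop sample* consists of a uniform $\sigma$, an independent uniform query $q=(i,j)$, and the single label $y=\mathrm{hop}_i^r(j)$.

### 2.2 Transformer Architecture

We use the attention-only architecture of [17], with $L=\lceil\log_2k\rceil+1$ layers and one head per layer. Writing $X=X^{(\ell-1)}\in\mathbb R^{d\times T}$, layer $\ell$ computes

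$$X_q^{(\ell)}=X_q+W_{OV}^{(\ell)}X\,\mathcal S\big(X^\top W_{KQ}^{(\ell)}X_q\big),\qquad q\in\Omega .$$

**Embedding and decoding.** The $d$ coordinates are divided into equal *registers* named $*,0,1,\dots,L$, and $[x]_a$ is register $a$ of $x$. Let $e(i,j)=e_i\otimes e_j\in\mathbb R^T$. The embedding of [17] sets

$$[X^{(0)}_{(i,j)}]_0=e(i,j),\qquad [X^{(0)}_{(i,j)}]_*=e(i,\sigma_i(j)),$$

and leaves the other registers zero. The prediction at level $\ell$ is $\mathcal S(\Psi_\ell^\top X_q^{(L)})$, where $\Psi_\ell\in\mathbb R^{d\times N}$. The *copy matrix* of layer $\ell$ writes register $\ell-1$ into register $\ell$, except that for $\ell=1$ it reads register $*$.

## 3 Transformer Construction

We use the hop counts $r_0=0$ and $r_\ell=\lceil k/2^{L-\ell}\rceil$ for $1\le\ell\le L$. They satisfy $1=r_1<\dots<r_L=k$, and $r_\ell\in\{2r_{\ell-1},\,2r_{\ell-1}-1\}$ for $\ell\ge2$.

**Proposition 1.** *For every $\pi$, there are key-query matrices that, together with the copy matrices and in the limit of hard attention, give*

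$$[X^{(L)}_{(i,j)}]_\ell=e\big(i+r_\ell-1,\ \mathrm{hop}_i^{r_\ell}(j)\big)\qquad\text{for all }\ell\in[L].$$

*Proof.* Layer 1 sends $q=(i,j)$ to $u_1(q)=(i,\pi_i(j))$. For $\ell\ge2$ it suffices to attend to $u_\ell(q)=h^{r_\ell-r_{\ell-1}}(q)$. Let

$$\mathcal K_\ell=\{(a,c)\in\{0,\dots,\ell-1\}^2:\ r_c-r_a=r_\ell-r_{\ell-1}\}.$$

For $(a,c)\in\mathcal K_\ell$, we have $u=u_\ell(q)$ if and only if $h^{r_a}(u)=h^{r_c}(q)$. The indicator of this event is bilinear in $[X_u]_a$ and $[X_q]_c$.

It remains to check that $\mathcal K_\ell$ is nonempty. If $r_\ell$ is even, then $\mathcal K_\ell=\{(0,\ell-1)\}$. If $r_\ell$ is odd, then $\mathcal K_\ell$ consists of $(1,\ell-1)$, together with $(0,\ell-2)$ when $r_{\ell-2}=r_{\ell-1}-1$. ∎

Thus a path of odd length is assembled from two paths that overlap in one hop. We write $\bar X^{(\ell)}$ for the output of layer $\ell$ in this construction and call it the *ideal stream*.

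## 4 Sample Complexity Lower Bound

**Theorem 2.** *Let $N\ge3$. Suppose a learner observes $m$ values $\mathrm{hop}_i^r(j)$, choosing $(\sigma,i,j,r)$ adaptively. Suppose that for every $\pi$, with probability at least $1/2$, its output agrees with $f_\pi$ on at least $7/8$ of all inputs. Then $m\ge kN/12-2$.*

This is a counting consequence of the correlation formula of [17]. The proof is in Appendix A.

## 5 Upper Bound for Gradient-based Learning

### 5.1 Training Procedure

Let $\mathcal L^{(\ell)}$ be the average cross-entropy of the level-$\ell$ prediction on $M$ independent $r_\ell$-hop samples. The value matrices are the copy matrices, and the key-query matrices start at zero. The readout $\Psi_\ell$ starts at $\beta_0\mathbf 1_k\otimes I_N$ on register $\ell$ and at zero elsewhere. All steps have size $\eta$.

**Algorithm 1 (Curriculum).** For $t=1,\dots,L$, take a gradient step on all key-query matrices, and then one on the readouts, both with loss $\mathcal L^{(t)}$.

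**Algorithm 2 (Data Mixture).** With loss $\sum_\ell\mathcal L^{(\ell)}$, take $L$ gradient steps on all key-query matrices, and then one on the readouts.

When $k$ is a power of two, these are exactly the algorithms of [17]. The *shuffled* version of either algorithm first draws independent uniform $\nu_1,\dots,\nu_k\in S_N$. It then presents $\sigma_i$ as $\sigma_i\nu_i$ in every training and test input. This only reorders the tokens within each block.

### 5.2 Main Theorem

Let $\gamma$ be the smallest fraction of points moved by a non-identity $\pi_i$, with $\gamma=1$ if every $\pi_i$ is the identity. Note that $\gamma\ge2/N$.

**Theorem 3 (Guarantee for Algorithms 1 and 2).** *Let $0<\beta_0\le1$, and suppose*

$$M\ge C\gamma^{-2}\,kN\,L^4\Lambda,\qquad \eta\beta_0\ge C\gamma^{-1}k^2N^2L^2\log(kN/\epsilon).$$

*With probability at least $1-\delta$, the output of either algorithm satisfies, for all $\ell\in[L]$,*

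$$\sup_{\sigma,(i,j)}\Big\|\mathcal S\big(\Psi_\ell^\top X^{(L)}_{(i,j)}\big)-e_{\mathrm{hop}_i^{r_\ell}(j)}\Big\|_\infty\le\epsilon .$$

*For the shuffled algorithms, the same holds for every $\pi$ with $\gamma^{-1}$ replaced by $\Lambda$. In particular, $O(kN\Lambda^8)$ samples suffice in total.*

### 5.3 Proof Sketch

As in [17], step $\ell$ teaches layer $\ell$ to attend to $u_\ell(q)$. Each entry of the gradient is affected by only a $1/T$ fraction of the samples, and each attention score reads only $O(L^2)$ entries. The relative error in the scores is therefore $\tilde O(\sqrt{T/M})$.

The population margin is $\Omega(\gamma)$. It is small only when some $\pi_i$ is close to the identity, so that copying the query's own token is almost correct. Shuffling replaces $\pi_i$ by the uniform permutation $\nu_i^{-1}\pi_i$ and removes this shortcut. The full proof is in Appendix B.

### 5.4 Learning the Value Matrices

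The population gradient of a value matrix vanishes at zero initialization [17]. We therefore start slightly away from zero and let the two attention matrices amplify each other.

We center the embedding and shift the tokens by one block. Let $s_1,\dots,s_N\in\mathbb R^n$ be a regular simplex with $\langle s_j,s_{j'}\rangle=\mathbf 1\{j=j'\}-1/N$. Then $\sum_js_j=0$ and $\sum_js_js_j^\top=I$. With $E(i,j)=e_i\otimes s_j$ and a scale $\rho>0$, set

$$[X^{(0)}_{(i,j)}]_0=E(i,j),\qquad [X^{(0)}_{(i,j)}]_*=\rho\,E(i,\sigma_{i-1}(j)).\tag{1}$$

The loss in stage $\ell$, on a batch of $M$ samples with $r_\ell$ hops, is

$$\frac1{2M}\sum_{m=1}^M\big\|[X^{(\ell)}_{q_m}]_\ell-E(i_m+r_\ell,\,y_m)\big\|^2.\tag{2}$$

**Algorithm 3 (Learned Values).** For $\ell=1,\dots,L$, freeze the earlier layers and append layer $\ell$. Set $W_{KQ}^{(\ell)}=0$, and draw all entries of $W_{OV}^{(\ell)}$ i.i.d. from any distribution on $[\alpha_\ell,2\alpha_\ell]$. Then run three phases.

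1. Take $\tau$ joint gradient steps on both matrices, with step size $\eta_\ell$ and fresh batches.
2. Take one step on $W_{KQ}^{(\ell)}$, with step size $\eta_\ell/\alpha_\ell^2$ and a fresh batch.
3. Take $\tau'_\ell$ steps on $W_{OV}^{(\ell)}$, with step size $T/2$, reusing one fresh batch.

**Theorem 4 (Guarantee for Algorithm 3).** *Let $N\ge3$, and use the hyperparameters of Appendix C.1, which do not depend on $\pi$. Algorithm 3 uses $O(kN\Lambda^{11})$ samples and $\tilde O(\log(1/\epsilon))$ gradient steps. For every $\pi$, with probability at least $1-\delta$,*

$$\sup_{\sigma,q,\ell}\big\|[X_q^{(L)}]_\ell-E(h^{r_\ell}(q))\big\|\le\epsilon .$$

Choosing the label whose embedding has the largest inner product with register $\ell$ is then correct on every input.

In Phase 1 the dynamics are nearly linear, and they split into one noisy power iteration for each pair of blocks. The leading eigenvector consists of the copy matrix and the correct attention pattern. Its overlap with the initialization is small. However, the noise in that direction is equally small, because each sample gradient has rank one. Phase 2 saturates the attention, and Phase 3 solves a realizable linear regression. The full proof is in Appendix C.

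### 5.5 Learning with a Small Embedding Dimension

Replace $E(u)$ in (1) and (2) by a fixed code $\varphi_u=\Phi E(u)\in\mathbb R^{d_0}$. Add a register holding a trainable positional vector $\psi_q\in\mathbb R^{d_0}$, initially zero. The first layer uses the fixed score $(\beta/\rho)\langle\varphi_u,\psi_q\rangle$, and the other key-query matrices start at zero. The value matrices are the copy matrices, the first multiplied by $1/\rho$.

**Algorithm 4 (Trainable Embedding).** With loss (2), take one gradient step on $\psi$ in stage 1, and one on $W_{KQ}^{(\ell)}$ in each stage $\ell\ge2$.

**Theorem 5 (Guarantee for Algorithm 4).** *There are a matrix $\Phi$ with $d_0=O(\log kN)$ and hyperparameters, all independent of $\pi$, with the following property. For every $\pi$, Algorithm 4 uses $O(k^2N^2\Lambda^8)$ samples and, with probability at least $1-\delta$, achieves*

$$\sup_{\sigma,q,\ell}\big\|[X_q^{(L)}]_\ell-\varphi_{h^{r_\ell}(q)}\big\|\le\epsilon .$$

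*The model has width $O(\log k\log kN)$ and $\tilde O(kN)$ parameters, and decoding by largest inner product is exact.*

The proof is in Appendix D.

## 6 Discussion and Future Directions

**Combining the guarantees.** Theorems 4 and 5 remove their restrictions separately. We do not know whether gradient descent can reach $\tilde O(kN)$ samples at polylogarithmic width. We have not optimized the logarithmic factors.

**The value matrices.** Theorem 4 uses layerwise training, the square loss, and a quasi-polynomially small positive initialization. Positivity fixes the sign of the leading eigenvector, and the opposite sign would make the layer avoid the correct position. Mean-zero initialization and mixture training with learned values remain open.

## A Sample Complexity Lower Bound

*Proof of Theorem 2.* Suppose $\pi_i$ and $\pi_i'$ differ at $D_i$ points. Lemma 1 of [17] and the remark after it state that

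$$\Pr[f_\pi=f_{\pi'}]=\frac1N+\frac nN\prod_{i}\Big(1-\frac{D_i}n\Big).$$

If one predictor has error at most $1/8$ for both targets, the left side is at least $3/4$. The product is then at least $5/8$. Each factor lies in $[-1/2,1]$, so all factors are positive and $\sum_iD_i\le n\log(8/5)<N/2$.

At most $\binom TD D!\le T^D$ tuples differ from $\pi$ in exactly $D$ entries. Hence each predictor is accurate for at most $2T^{N/2}$ tuples.

Once its internal randomness is fixed, the learner has at most $N^m$ possible outputs. Averaging over $\pi$ gives

$$2N^mT^{N/2}\ge\tfrac12(N!)^k\ge\tfrac12N^{kN/2}.$$

Thus $m\ge\frac N2(k-1-\log_Nk)-2$. Finally, $k-1-\log_3k\ge k/6$ for $k\ge2$. ∎

## B Upper Bound: Analyzing the Gradient Dynamics

We use the matrix Bernstein inequality [16], which includes scalars and vectors. Let $Z_1,\dots,Z_M$ be i.i.d. $d_1\times d_2$ matrices with $\|Z\|\le B$ and $\|\mathbb EZZ^\top\|,\|\mathbb EZ^\top Z\|\le v$. With probability at least $1-(d_1+d_2)e^{-x}$,

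$$\Big\|\frac1M\sum_mZ_m-\mathbb EZ\Big\|\le C\Big(\sqrt{vx/M}+Bx/M\Big).\tag{3}$$

We always take $x=C\Lambda$, which covers all union bounds below.

### B.1 Gradient Computation

Fix $\ell$, and let $b$ be the register read by its copy matrix. Write $r=r_\ell$ and $\bar X=\bar X^{(\ell-1)}$. Put $g_{a,p}=\mathrm{hop}_p^{r_a}$ and $g_{*,p}=\sigma_p$, so that register $a$ at $u=(p,j)$ holds the symbol $g_a(u):=g_{a,p}(j)$.

Suppose layer $\ell$ receives $\bar X$, the key-query matrices of layers $\ell,\dots,L$ are zero, and the readouts are at initialization. The level-$\ell$ logits are $\beta_0$ times the attention-weighted average of the vectors $e_{g_b(u)}$, so the prediction is uniform. Differentiating in $W_{KQ}^{(\ell)}$ gives $-\nabla\mathcal L^{(\ell)}=\beta_0T^{-2}H_{\ell\ell}$, where

$$H_{\ell\ell}=\frac TM\sum_m\sum_{u\in\Omega}\Big(\mathbf 1\{g_b(u)=y_m\}-\frac1N\Big)\bar X_u\bar X_{q_m}^\top .$$

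Here $\bar X$ and $g_b$ are evaluated on the $m$th input.

For $\ell'>\ell$, the level-$\ell'$ logits are the level-$\ell$ logits averaged over all queries. The gradient of $\mathcal L^{(\ell')}$ in $W_{KQ}^{(\ell)}$ therefore gives a matrix $H_{\ell\ell'}$ of the same form, with $r_{\ell'}$-hop samples and with $\bar X_{q_m}$ replaced by $\bar X\mathbf 1/T$. Given $\sigma$, the label is uniform, so $\mathbb EH_{\ell\ell'}=0$. Set $H_\ell=H_{\ell\ell}$ for Algorithm 1 and $H_\ell=\sum_{\ell'\ge\ell}H_{\ell\ell'}$ for Algorithm 2.

For the readout step, let $\tilde X=\bar X^{(L)}$ in Algorithm 2. In Algorithm 1, also replace each register after $\ell$ by $\mathbf 1/T$, which is the output of uniform attention. The logits on $\tilde X$ are $\beta_0e_y$. Hence $-\nabla_{\Psi_\ell}\mathcal L^{(\ell)}=\vartheta\,\Theta_\ell/T$, where

$$\Theta_\ell=\frac TM\sum_m\tilde X_{q_m}\Big(e_{y_m}-\frac{\mathbf 1}N\Big)^\top,\qquad\vartheta=\frac N{e^{\beta_0}+N-1}\in[1/2,1].$$

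### B.2 Margins

**Lemma 6.** *For every test input and query $q$, the scores $\bar X_u^\top(\mathbb EH_\ell)\bar X_q$ have margin $\gamma/2$ at $u_\ell(q)$. The vector $(\mathbb E\Theta_\ell)^\top\bar X_q^{(L)}$ has margin $\gamma/2$ at the correct label.*

*Proof.* Let $q$ lie in block $i$ and hold the symbols $x_c$. Let $u$ lie in block $p$ and hold the symbols $x_a'$. For each training input, exactly one key and one query contribute to a given entry of $H_{\ell\ell}$ in the filled registers. The score is therefore

$$\sum_{a,c\in\{*,0,\dots,\ell-1\}}\Big(\Pr_\sigma[w_{ac}(x_c)=x'_a]-\frac1N\Big),\qquad w_{ac}=g_{a,p}\,g_{b,p}^{-1}\,\mathrm{hop}_i^r\,g_{c,i}^{-1}.$$

We use two rules. If some $\sigma_t$ occurs exactly once in $w_{ac}$ after cancellation, then $w_{ac}$ is uniform and its term vanishes. If $w_{ac}=\sigma_t\pi_t^{\pm1}\sigma_t^{-1}$, its term is $\chi_t(\mathbf 1\{x_c=x_a'\}-1/N)$. Here $\chi_t=(f_t-1)/n$, and $f_t$ is the number of fixed points of $\pi_t$.

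*Stage 1.* The words $w_{*0}$ and $w_{0*}$ are uniform, and $w_{**}=\sigma_i\pi_i\sigma_i^{-1}$. The word $w_{00}$ equals $\pi_i$ if $p=i$ and is uniform otherwise.

*Stage $\ell\ge2$.* Put $r'=r_{\ell-1}$ and $r_*=1$. The factor $\mathrm{hop}_i^rg_{c,i}^{-1}$ contains $\sigma_t$ once for each $t$ in the nonempty arc $I=\{i+r_c,\dots,i+r-1\}$. If $c=*$, it also contains $\sigma_i$ twice.

The indices in $g_{a,p}g_{b,p}^{-1}$ form an arc $J$ that is empty or ends at $p+r'-1$, with $|J|\le r'\le r-1$. Each occurs once, except that the first index occurs twice if $a=*$.

Suppose no index occurs exactly once overall. Then $I\subseteq J$. If the two arcs end at different indices, the last index of $J$ lies outside $I$ and occurs once in its factor. This forces $c=*$, and then $|I|=r-1\ge|J|$, a contradiction.

Hence $p=i+r-r'$ and $w_{ac}=g_{a,p}\,\mathrm{hop}_i^{r-r'}g_{c,i}^{-1}$. This word is uniform unless $r_c-r_a=r-r'$. Each pair in $\mathcal K_\ell$ gives $w_{ac}=\mathrm{id}$. Each such pair has at most one companion, obtained by replacing register $1$ by $*$. The companion's word is $\sigma_p\pi_p^{-1}\sigma_p^{-1}$ or $\sigma_i\pi_i\sigma_i^{-1}$.

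*Readout.* Constant registers contribute zero. Any other register $a$ contributes through the word $\mathrm{hop}_i^rg_{a,i}^{-1}$. This is the identity for $a=\ell$, equals $\sigma_i\pi_i\sigma_i^{-1}$ for $(\ell,a)=(1,*)$, and is uniform otherwise.

*The margin.* In every case, the scores are a nonempty sum of functions of the form $F_1$ or $F_1+\chi_tF_2$. Here $F_1$ has margin $1-1/N$ at the correct choice, and $F_2$ takes values in $[-1/N,1-1/N]$.

If $\pi_t=\mathrm{id}$, the correct choice maximizes $F_2$. If $\chi_t<0$, then $\pi_t$ has no fixed points and the correct choice minimizes $F_2$. In both cases the margin is at least $1/2$. Otherwise $N-f_t\ge2$, and the margin is at least $1-1/N-\chi_t\ge(N-f_t-1)/N\ge\gamma/2$. ∎

**Lemma 7.** *With probability at least $1-\delta/2$, for all $\ell$, Lemma 6 holds for $H_\ell$ and $\Theta_\ell$ themselves with margin $\gamma/4$.*

*Proof.* Each entry of $H_{\ell\ell}$ or $\Theta_\ell$ is an average of variables with absolute value at most $T$ and second moment at most $T$. For $H_{\ell\ell'}$ with $\ell'>\ell$, the variables are bounded by $1$. By (3) and $L=O(\sqrt T)$, all entries of $H_\ell$ and $\Theta_\ell$ are within $C\sqrt{T\Lambda/M}$ of their means.

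Ideal columns have $\ell_1$-norm at most $L+2$. Every score, on every input, therefore moves by at most $CL^2\sqrt{T\Lambda/M}\le\gamma/8$. ∎

### B.3 Proof of Main Theorem

Condition on Lemma 7. Put $B=\eta\beta_0$ and $\mu=B\gamma/(8T^2)$. Let $\bar\theta(t)$ have key-query matrices $BT^{-2}H_\ell$ for $\ell\le t$ and zero for $\ell>t$. We compare the true iterates with $\bar\theta(t)$.

All entries of the residual stream lie in $[0,1]$. On the convex set where every $\|W_{KQ}^{(\ell)}\|\le T^CB$, the first and second derivatives of one layer are at most $(TB)^C$. Every key-query step uses only readouts that are still at initialization. So on this set, the network and the key-query update maps are $Z$-Lipschitz, with $Z=(TB)^{CL}$. Since $B\le8T^3\mu$, the assumption on $\eta$ gives

$$(2Z)^{L+1}e^{-\mu}\le T^{-C}.\tag{4}$$

Consider the network at $\bar\theta(t)$. On ideal inputs, layers $\ell\le t$ have margin $2\mu$. By induction on $\ell$, they have margin $\mu$ on their actual inputs, and their outputs have entrywise error at most $\ell Te^{-\mu}$. Indeed, by (4), an input error of this size changes each score by less than $\mu/2$.

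Now apply step $t$ at $\bar\theta(t-1)$.

- For $\ell<t$, the gradient contains the softmax Jacobian of layer $\ell$, which has norm $O(Te^{-\mu})$.
- For $\ell=t$, the update is $BT^{-2}H_t$, up to the effect of the input error.
- For $\ell>t$, the register read by layer $\ell$ was produced by uniform attention. It is the same at all positions, so the gradient is zero.

The result is therefore within $Ze^{-\mu}$ of $\bar\theta(t)$. The distance $\Delta_t$ between the true iterate and $\bar\theta(t)$ satisfies $\Delta_t\le Z\Delta_{t-1}+Ze^{-\mu}$, with $\Delta_0=0$. By (4), the iterates stay in the set above. Moreover, the outputs used in the readout steps and at test time are within $T^{-C}$ of $\tilde X$ and $\bar X^{(L)}$ respectively.

The update of $\Psi_\ell$ is thus $(\eta/T)(\vartheta\Theta_\ell+O(T^{-C}))$. The final logits have margin at least $\eta\gamma/(16T)-1\ge\log(N/\epsilon)$. This proves the first claim.

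For the shuffled algorithms, note that $\sigma_i\pi_i=(\sigma_i\nu_i)(\nu_i^{-1}\pi_i)$. Given $\nu$, the algorithm sees uniform inputs and the hidden permutations $\nu_i^{-1}\pi_i$. A uniform permutation has at least $s$ fixed points with probability at most $1/s!$. So with probability $1-\delta/2$, each $\nu_i^{-1}\pi_i$ has fewer than $s=\lceil C\Lambda\rceil$ fixed points. The new value of $\gamma$ is at least $1/2$ if $N\ge2s$, and at least $2/N>1/s$ otherwise. The first claim now applies. ∎

## C Learning the Value Matrix

### C.1 Hyperparameters and Linearized Dynamics

Choose $c_0$ first, and then each constant $C$ below large in terms of the preceding ones:

$$\tau=\lceil C\Lambda\rceil,\quad\xi=\frac{c_0}{\tau\sqrt\Lambda},\quad\rho=\frac\xi{4(L+1)},\quad M=\lceil CT\Lambda^9\rceil,$$

$$\Gamma=e^{C\Lambda^2},\quad\alpha_\ell=\epsilon\,\Gamma^{2(\ell-L)-1},\quad\tau'_\ell=\lceil C\rho^{-2}\log(1/\alpha_\ell)\rceil .$$

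Let $\eta_\ell=T^2/\omega$, where $\omega=\rho$ for $\ell=1$ and $\omega=1$ otherwise. The total sample size is $L(\tau+2)M=O(T\Lambda^{11})$.

The ideal stream $\bar X^{(\ell)}$ now consists of (1), with $E(h^{r_a}(q))$ in each register $1\le a\le\ell$. Because of the shift, $u_1(i,j)=(i+1,\pi_i(j))$. The other maps $u_\ell$ are unchanged.

Fix a stage $\ell$, and write $r=r_\ell$, $\alpha=\alpha_\ell$ and $\bar X=\bar X^{(\ell-1)}$. There are $R=\ell+1$ filled registers. Let $W$ be $W_{KQ}^{(\ell)}$ restricted to them. Let $V$ be the part of $W_{OV}^{(\ell)}$ that maps them to register $\ell$.

For $z=(V,W)$, the *linearized dynamics* are $z_{t+1}=z_t+\hat{\mathcal A}_tz_t$. Here $\hat{\mathcal A}_tz$ is the average over batch $t$ of the gradient of the bilinear form

$$F(z)=\frac T\omega\,E(h^r(q))^\top V\bar X\bar X^\top W\bar X_q .$$

**Decoupling.** For $g\in S_N$, let $U(g)$ be the orthogonal matrix with $U(g)s_j=s_{g(j)}$. This is the standard representation. For uniform $g$, Schur orthogonality gives $\mathbb EU=0$ and $\mathbb E[U_{xy}U_{x'y'}]=\mathbf 1\{x=x',y=y'\}/n$. Consequently,

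$$\mathbb E\operatorname{tr}(AUA'U^\top)=\tfrac1n\operatorname{tr}A\operatorname{tr}A',\qquad\mathbb E\operatorname{tr}(AU^\top A'U^\top)=\tfrac1n\langle A,A'\rangle.\tag{5}$$

Put $G_{a,p}=U(\mathrm{hop}_p^{r_a})$, $G_{*,p}=\rho\,U(\sigma_{p-1})$ and $Y_i=U(\mathrm{hop}_i^r)$. Stack the $G_{a,p}$ into $G_p\in\mathbb R^{nR\times n}$, so that $\|G_p\|\le\sqrt R$. The column $\bar X_{(p,j)}$ equals $G_ps_j$ on a set of coordinates depending only on $p$, and is zero elsewhere. These sets partition the filled registers.

It follows that $F$ is a sum over pairs $(i,p)$ of query and key blocks, and that different pairs involve disjoint submatrices of $V$ and $W$. The linearized dynamics therefore decouple. Until the end of Section C.3, fix $(i,p)$ and let $z=(V,W)$ denote its submatrices, with $n\times n$ blocks $V_b$ and $W_{ac}$. For a sample with query $(i',j)$,

$$F(z)=\omega^{-1}\operatorname{tr}\big(Y_i^\top VG_pG_p^\top WG_iQ\big),\qquad Q=T\,\mathbf 1\{i'=i\}\,s_js_j^\top .$$

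The matrix $Q$ is independent of $\sigma$ and has rank at most one. It satisfies $\|Q\|\le T$, $\mathbb EQ=I$ and $\mathbb EQ^2\preceq TI$.

We use both the Frobenius norm $\|z\|_F$ and the norm $\|z\|=\max(\|V\|,\|W\|)$. Linear maps on $z$ carry the corresponding induced norms.

### C.2 Population Dynamics

The operator $\mathcal Az=\mathbb E\nabla F(z)$ is self-adjoint. Let $K=|\mathcal K_\ell|\in\{1,2\}$, with $K=1$ for $\ell=1$, and put $\lambda=1+\sqrt K$. Let $p^*$ be the block to which $u_\ell$ maps block $i$.

Set $\bar z=0$ if $p\ne p^*$. If $p=p^*$, the nonzero blocks of $\bar z$ are:

- for $\ell=1$, $V_*=I$ and $W_{00}=U(\pi_i)$;
- for $\ell\ge2$, $V_{\ell-1}=\sqrt K\,I$ and $W_{ac}=I$ for $(a,c)\in\mathcal K_\ell$.

Let $\mathcal P$ be the orthogonal projection onto the span of $\bar z$.

**Lemma 8.** *There is an operator $\bar{\mathcal A}$, within $\xi$ of $\mathcal A$ in both induced norms, such that $\bar{\mathcal M}=(I+\bar{\mathcal A})/\lambda$ fixes $\bar z$ and does not increase $\|\cdot\|_F$. Moreover, $\|\mathcal P\|\le C$ and $\|\bar{\mathcal M}^t-\mathcal P\|\le C(5/6)^t$ for all $t\ge0$.*

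*Proof.* We have

$$\mathbb EF=\omega^{-1}\sum_{a,b,c}\mathbb E\operatorname{tr}\big(V_b\,G_{b,p}G_{a,p}^\top\,W_{ac}\,G_{c,i}Y_i^\top\big).$$

A term vanishes whenever some $\sigma_t$ occurs in it exactly once. We define a part $\bar F$ of this sum and set $\bar{\mathcal A}z=\nabla\bar F(z)$.

*Stage $\ell\ge2$.* Let $\bar F$ consist of the terms without register $*$. Deleting that register from the three factors $G$ changes the operator by at most $3R\rho\le\xi$.

The indices in $G_{c,i}Y_i^\top$ form a nonempty arc of length $r-r_c$ ending at $i+r-1$. Those in $G_{b,p}G_{a,p}^\top$ form an arc of length $|r_b-r_a|<k$. The term vanishes unless these arcs coincide. If they do, then $G_{c,i}Y_i^\top=U^\top$ for a uniform $U$, and $G_{b,p}G_{a,p}^\top$ is $U$ or $U^\top$.

Now let $b$ denote the larger of the two registers. It is determined by $p+r_b\equiv i+r\pmod k$, and $\bar F=0$ if there is no such $b$. By (5),

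$$\bar F=\frac1n\sum_{(a,c):\ r_c-r_a=r-r_b}\Big(\operatorname{tr}V_b\operatorname{tr}W_{ac}+\langle V_a,W_{bc}\rangle\Big).\tag{6}$$

For $p=p^*$, we have $b=\ell-1$ and the sum runs over $\mathcal K_\ell$. For $b<\ell-1$, a solution requires $r=2r_{\ell-1}-1$, $r_b=r_{\ell-1}-1$ and $(a,c)=(0,\ell-1)$. So for $p\ne p^*$ there is at most one pair, and there is none unless $K=2$.

*Stage 1.* The term without $*$ vanishes. The four terms with at least two stars contribute at most $4\rho$. Let $\bar F$ consist of the three terms with one star. The term with $c=*$ contains $\sigma_i$ once and vanishes. The other two vanish unless $p=i+1$, in which case (5) gives

$$\bar F=\tfrac1n\Big(\operatorname{tr}V_*\operatorname{tr}\big(W_{00}U(\pi_i)^\top\big)+\big\langle V_0,W_{*0}U(\pi_i)^\top\big\rangle\Big).$$

After rotating $W$, this has the form (6) with one pair.

*Spectrum.* Suppose (6) has $K'\ge1$ pairs. These have distinct $a$, distinct $c$, and $a\ne b$. Hence $\bar{\mathcal A}=\sqrt{K'}\,\mathcal D_1+n^{-1}\mathcal D_2$, where the two parts come from the two kinds of term and act on disjoint blocks.

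Each $\mathcal D_s$ is self-adjoint, with $\mathcal D_s^3=\mathcal D_s$ and $\|\mathcal D_s\|\le2$, and $\mathcal D_1$ has rank two. The spectral projections $(\mathcal D_s^2\pm\mathcal D_s)/2$, and the projection onto the kernel of $\bar{\mathcal A}$, therefore have norm at most $C$.

The eigenvalue $\sqrt K$ occurs only for $p=p^*$, and its eigenspace is spanned by $\bar z$. Since $n\ge2$, every other eigenvalue of $\bar{\mathcal M}$ has modulus at most $\max\{3/4,\,2/(1+\sqrt2)\}<5/6$. ∎

### C.3 Finite-Sample Dynamics

**Lemma 9.** *Fix $z$ and $z'$ independently of the batch, and let $\zeta=(\hat{\mathcal A}-\mathcal A)z$. With probability at least $1-e^{-C\Lambda}$,*

$$\|\zeta\|\le\xi\|z\|,\qquad\|\zeta\|_F\le\xi\|z\|_F,\qquad|\langle z',\zeta\rangle|\le\xi\|z'\|\,\|z\|_F .$$

*Proof.* The sample gradients are

$$\nabla_VF=\omega^{-1}Y_iQG_i^\top W^\top G_pG_p^\top,\qquad\nabla_WF=\omega^{-1}G_pG_p^\top V^\top Y_iQG_i^\top .$$

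Put $A=R^{3/2}/\omega=O(\Lambda^{5/2})$. Condition on $\sigma$, and use $\|Q\|\le T$ and $\mathbb EQ^2\preceq TI$. Each gradient then satisfies the hypotheses of (3) with $B=TA\|z\|$ and $v=TA^2\|z\|^2$. In the same way,

$$\|\nabla F\|_F\le TA\|z\|_F,\qquad\mathbb E\|\nabla F\|_F^2\le TA^2\|z\|_F^2 .$$

Both gradients have rank at most one, so $|\langle z',\nabla F\rangle|\le\sqrt2\,\|z'\|\,\|\nabla F\|_F$. Apply (3) to the matrices, to their vectorization, and to this scalar. In each case the resulting factor is at most $CA\sqrt{T\Lambda/M}\le\xi$. ∎

**Lemma 10.** *With probability at least $1-e^{-C\Lambda}$, there is $\kappa\in[\alpha/4,2\alpha]$ such that*

$$\big\|\lambda^{-\tau}\hat{\mathcal A}_\tau z_\tau-\sqrt K\,\kappa\,\bar z\big\|\le C\xi\alpha .$$

*Proof.* Put $x_t=\lambda^{-t}z_t$ and $\mathcal M=(I+\mathcal A)/\lambda$. Then $x_{t+1}=\mathcal Mx_t+\zeta_t$. The batches are fresh, so we may assume Lemma 9 for every $t\le\tau$ and every $z'=\mathcal M^s\bar z$ with $s\le\tau$. In particular,

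$$\|x_t\|_F\le(1+2\xi)^t\|z_0\|_F\le4\alpha n\sqrt R .$$

The powers of $\bar{\mathcal M}$ have norm at most $C$. Expanding the product gives $\|\mathcal M^t-\bar{\mathcal M}^t\|\le C((1+C\xi)^t-1)=O(\tau\xi)$.

*The signal keeps its sign.* Let $p=p^*$. By self-adjointness,

$$\langle\bar z,x_t\rangle=\langle\bar z,z_0\rangle+\langle\mathcal M^t\bar z-\bar z,z_0\rangle+\sum_{s<t}\langle\mathcal M^{t-1-s}\bar z,\zeta_s\rangle .$$

The first term is $\sqrt K$ times the trace of a block of the initial $V$. It lies in $[\sqrt Kn\alpha,\,2\sqrt Kn\alpha]$.

For the second term, the mean of the initial $V$ is a constant matrix, with nuclear norm at most $2\alpha n\sqrt R$. It contributes $O(\tau\xi\alpha n\sqrt R)$. The vector $\mathcal M^t\bar z-\bar z$ is deterministic, and its $V$-part has Frobenius norm $O(\tau\xi\sqrt n)$. By Hoeffding's inequality, the centered part of $V$ contributes $O(\tau\xi\alpha\sqrt{n\Lambda})$.

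The third term is $O(\tau\xi\alpha n\sqrt R)$, by the last bound of Lemma 9.

Now $R=O(\Lambda)$, $\tau\xi\sqrt\Lambda=c_0$ and $\|\bar z\|_F^2=2Kn$. Hence $\mathcal Px_t=\kappa_t\bar z$ with $\kappa_t\in[\alpha/4,2\alpha]$, for all $t\le\tau$. For $p\ne p^*$ this holds trivially.

*The other directions contract.* We have $\|x_{t+1}-\bar{\mathcal M}x_t\|\le2\xi\|x_t\|$. By Lemma 8, $\Delta_t=\|x_t-\mathcal Px_t\|$ satisfies

$$\Delta_t\le C(5/6)^t\|z_0\|+C\xi\sum_{s<t}(5/6)^{t-1-s}(\Delta_s+\alpha).$$

Since $\xi$ is small, induction gives $\Delta_t\le C(0.9^t\|z_0\|+\xi\alpha)$. By the choice of $\tau$, we get $\Delta_\tau\le C\xi\alpha$.

Finally, $\|\hat{\mathcal A}_\tau x_\tau-\bar{\mathcal A}x_\tau\|\le2\xi\|x_\tau\|$, $\|\bar{\mathcal A}\|\le C$ and $\bar{\mathcal A}\bar z=\sqrt K\bar z$. ∎

### C.4 Proof of Theorem 4

Let $P$ denote quantities bounded by $e^{O(\Lambda)}$. We prove by induction on $\ell$ that

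$$\sup_{\sigma,q}\|X_q^{(\ell)}-\bar X_q^{(\ell)}\|\le\Gamma\alpha_\ell .$$

Since $\Gamma\alpha_L=\epsilon$, this implies the theorem. In stage $\ell$, the input error is at most $\Gamma\alpha_{\ell-1}=\alpha/\Gamma$, and it is zero for $\ell=1$. Also, $\alpha\le1/\Gamma$.

Condition on Lemma 10 for all pairs $(i,p)$, and let $z$ again denote the full matrices. The events we use involve only ideal streams, so they do not depend on earlier stages.

**Phase 1.** Suppose both matrices of the layer have norm at most $\varrho\le1$. Since $\bar X\mathbf 1=0$, Taylor expansion gives

$$X\,\mathcal S(X^\top W_{KQ}^{(\ell)}X_q)=T^{-1}\bar X\bar X^\top W\bar X_q+O\big(P(\alpha/\Gamma+\varrho^2)\big).$$

The output in register $\ell$ is $O(P(\alpha/\Gamma+\varrho^2))$. The softmax Jacobian is $T^{-1}(I-\mathbf 1\mathbf 1^\top/T)+O(P\varrho)$. A true gradient step therefore equals a linearized step up to $O(P(\alpha/\Gamma+\varrho^2))$, where the linearized step leaves the entries outside $z$ unchanged.

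We have $\|\hat{\mathcal A}_t\|\le P$. By induction on $t\le\tau$, the weights have norm at most $P^{t+1}\alpha\le1$. They stay within $P^{O(\tau)}\alpha/\Gamma\le\alpha\Gamma^{-1/2}$ of the linearized weights.

**Phase 2.** The step adds $\alpha^{-2}\big[(\hat{\mathcal A}_\tau z_\tau)_W+O(P\alpha\Gamma^{-1/2})\big]$ to the key-query matrix.

On ideal inputs, the $W$-part of $\bar z$ gives the score $K(\mathbf 1\{u=u_\ell(q)\}-1/N)$ in block $p^*$, and zero elsewhere. This has margin at least $2/3$. Each score involves only one pair $(i,p)$, and ideal columns have norm at most $\sqrt R$. By Lemma 10, $(\hat{\mathcal A}_\tau z_\tau)_W$ therefore has margin at least

$$\lambda^\tau(\alpha/6-CR\xi\alpha)\ge\lambda^\tau\alpha/8 .$$

The previous weights, the linearization error and the input error together change the new scores by at most $P\lambda^\tau\Gamma^{-1/2}/\alpha$. The true margin is thus at least $1/(10\alpha)$. On every input, the attention-weighted average of the columns is $\bar X_{u_\ell(q)}+O(\alpha/\Gamma)$.

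**Phase 3.** Let $V^\star$ be the copy matrix divided by $\omega$, so that $V^\star\bar X_{u_\ell(q)}=E(h^r(q))$. On the filled registers, define

$$\hat\Sigma=\frac TM\sum_m\bar X_{u_\ell(q_m)}\bar X_{u_\ell(q_m)}^\top .$$

For each $\sigma$, the map $u_\ell$ is a bijection, so $\mathbb E\hat\Sigma=\mathbb E\bar X\bar X^\top$. For $a\ne b$, some $\sigma_t$ occurs exactly once in $G_{a,p}G_{b,p}^\top$, because $r_{\ell-1}<k$. Hence $\mathbb E\hat\Sigma=D^2$, where $D$ is diagonal and equals $\rho$ on register $*$ and $1$ elsewhere. Applying (3) to $D^{-1}\hat\Sigma D^{-1}$, with $B=v=TR$, gives $\frac12D^2\preceq\hat\Sigma\preceq\frac32D^2$.

Let $V'$ be the part of $W_{OV}^{(\ell)}$ from the unfilled registers to register $\ell$. While $\|V-V^\star\|\le2/\rho$ and $\|V'\|\le1$, a gradient step acts as

$$V-V^\star\ \mapsto\ (V-V^\star)(I-\hat\Sigma/2)+O(P\alpha/\Gamma),\qquad V'\ \mapsto\ V'+O(P\alpha/\Gamma).$$

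Initially $\|V-V^\star\|\le2/\rho$ and $\|V'\|\le P\alpha$. We have $\|I-\hat\Sigma/2\|\le1-\rho^2/4$ and $\tau'_\ell\alpha\le P$. So both conditions persist, and after $\tau'_\ell$ steps $\|V-V^\star\|\le\alpha$.

The matrix $V'$ acts only on input errors. The other rows of $W_{OV}^{(\ell)}$ never receive a gradient, so their entries remain at most $2\alpha$. The output error is therefore at most $P\alpha\le\Gamma\alpha$. This completes the induction, and a union bound over stages and pairs gives failure probability at most $\delta$. ∎

## D Learning with a Small Embedding Dimension

*Proof of Theorem 5.* Choose $\Phi\in\mathbb R^{d_0\times kn}$ such that, for all $u,v\in\Omega$,

$$|\langle\varphi_u,\varphi_v\rangle-\langle E(u),E(v)\rangle|\le c_0,\qquad\Big\|\frac{d_0}{kn}\Phi\Phi^\top-I\Big\|\le c_0 .\tag{7}$$

To see that this is possible, take $d_0=\lceil C\log T\rceil$ and independent entries $\pm d_0^{-1/2}$. The first property is the Johnson–Lindenstrauss lemma [8], in its random-sign form. The second follows by applying (3) to the columns, provided $kn\ge Cd_0\log d_0$. If that condition fails, then $T=O(1)$ and we take $\Phi=I$.

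The codes sum to zero on every block. Let $\Phi_p$ be the $n$ columns of $\Phi$ belonging to block $p$. By (7), $D_p:=\|\Phi_p\|_F^2/n=1+O(c_0)$. Set $\rho=T^{-C}$, $\beta=C\log(T/\epsilon)$ and $M=\lceil CT^2d_0^2L^4\Lambda\rceil$.

**Stage 1.** Put $v(p,j)=(p,\sigma_{p-1}(j))$. At $\psi=0$, attention is uniform and the output is zero. A step of size $\rho^2T^2/\beta$ gives $\psi_q=\rho\hat\psi_q$, where

$$\hat\psi_q=\frac TM\sum_m\mathbf 1\{q_m=q\}\sum_u\langle\varphi_{h(q)},\varphi_{v(u)}\rangle\,\varphi_u .$$

For $q$ in block $i$, Schur orthogonality gives

$$\mathbb E\langle\varphi_{h(q)},\varphi_{v(u)}\rangle=D_{i+1}\langle E(u_1(q)),E(u)\rangle .$$

Hence $\mathbb E\hat\psi_q=D_{i+1}\varphi_{u_1(q)}$.

Fix a key $u'$, and let $Z=\sum_u\langle\varphi_{h(q)},\varphi_{v(u)}\rangle\langle\varphi_u,\varphi_{u'}\rangle$. Then $|Z|\le4T$. Condition on $h(q)$. The term $u=u_1(q)$ is then fixed and bounded. The other terms form $k$ independent sums $\sum_ja_{g(j)}b_j$, where $|a_j|,|b_j|\le2$ and $g$ is a uniform bijection between sets of size $N'\le N$.

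Writing $\bar a,\bar b$ for the averages, such a sum has mean $N'\bar a\bar b$. This is zero except in block $i+1$, where it is $O(1)$. Its variance is zero if $N'=1$, and otherwise equals [6]

$$\frac1{N'-1}\sum_j(a_j-\bar a)^2\sum_j(b_j-\bar b)^2=O(N).$$

Thus $\mathbb EZ^2=O(T)$. The summands of $\langle\varphi_{u'},\hat\psi_q\rangle$ have absolute value and second moment $O(T^2)$. By (3), all these inner products are within $c_0$ of their means. By (7), layer 1 has margin at least $\beta(1/2-O(c_0))\ge\beta/4$ at $u_1(q)$.

**Stage $\ell\ge2$.** First suppose the input is the ideal coded stream $\bar X$, with register $*$ and the register of $\psi$ set to zero. A step of size $\beta T^2d_0/(kn)$ gives $W_{KQ}^{(\ell)}=\beta\hat W$, where

$$\hat W=\frac{d_0}{kn}\cdot\frac TM\sum_m\sum_u\langle\varphi_{h^{r_\ell}(q_m)},\varphi_{h^{r_{\ell-1}}(u)}\rangle\,\bar X_u\bar X_{q_m}^\top .$$

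Formula (6) holds for all $N\ge2$. Apply it with $V=\Phi^\top\Phi$ on register $\ell-1$ and zero on the other registers. Only the trace terms with $p=p^*$ remain.

So the $(a,c)$ register block of $\mathbb E\hat W$ vanishes unless $(a,c)\in\mathcal K_\ell$. In that case it equals $\frac{d_0}{kn}\Phi D'\Phi^\top$, where $D'$ is diagonal with entries among the $D_p$. By (7), this is $I+O(c_0)$.

Each $\varphi_v^\top\hat W_{ac}\varphi_{v'}$ is an average of variables of size $O(d_0T)$. By (3), all of them are within $c_0/L^2$ of their means. Hence $\hat W$ has margin at least $1/4$ at $u_\ell(q)$ on every ideal input.

**Accumulated error.** We claim by induction that register $\ell$ has error at most $4\ell Te^{-\beta/8}$. This holds for $\ell=1$ by Stage 1. Suppose it holds for the earlier layers. Since $\|\psi_q\|\le\rho\,\mathrm{poly}(T)$, the true input differs from $\bar X$ by at most $\mathrm{poly}(T)(\rho+e^{-\beta/8})$.

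The matrix $\hat W$ and its scores change by an amount of the same form, so the true margin is at least $\beta/8$. Register $\ell-1$ holds convex combinations of codes of norm at most $2$. Copying it therefore adds at most $4Te^{-\beta/8}$ to the error, which proves the claim.

The final error is at most $\epsilon$. By (7), the correct code has an inner-product advantage of at least $1-2c_0$ over the other codes in its block, so decoding is exact. ∎
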